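# A Short Proof of the Characterization of List Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Pabbaraju and Sarmasarkar showed that agnostic and realizable $k$-list regression are characterized by the $k$-fat-shattering dimension and the $k$-OIG dimension respectively. We give short, self-contained proofs of both characterizations.

The main simplification is in the agnostic case. The upper bound comes from letting the configurations shattered by a version space vote on the label. The lower bound comes from counting the possible outputs of a learner. Neither argument needs partial classes, one-inclusion graphs, the minimax theorem or packing numbers. The dependence on the list size also improves, from $k^8$ to $k^2$ in the upper bound and from $k^{-k}$ to $k^{-1}$ in the lower bound.

## 1 Introduction

A list learner may answer each query with $k$ predictions, and is charged only for the best of them. The classes that are learnable in this sense were identified for classification by Charikar and Pabbaraju [CP23], and for regression by Pabbaraju and Sarmasarkar [PS25]. As in ordinary regression [ABCH97, BLW96, AHK+23], the agnostic and realizable problems are governed by different scale-sensitive dimensions.

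Most of the work in [PS25] goes into the agnostic problem. Their upper bound encodes the class as a partial multiclass class, using vectors of thresholds. It then imports a bound on orientations of one-inclusion graphs from [CP23], boosts the resulting learner with the minimax theorem, and decodes real numbers from lists of threshold predictions. Their lower bound introduces a stronger shattering dimension and compares it with the original one through upper and lower bounds on a higher-order packing number. The purpose of this paper is to replace each of these chains by a direct counting argument.

We know of no other proof for general $k$. The recent sharp bounds for list classification [HMMS26, Pab26] concern the step that [PS25] import, and leave the surrounding reduction and the lower bound in place. For $k=1$, the works [Lon01, AMM+26] use partial classes to determine the exact scale of learnability. We do not optimize constant factors in the scale.

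### 1.1 Overview of Results

We work in the setting of [PS25], with labels in $[0,1]$ and the absolute loss, and prove their two characterizations for every list size $k\ge1$.

**Theorem 1** (Agnostic List Regression, see Theorems 3 and 4). *A class $\mathcal H\subseteq[0,1]^{\mathcal X}$ is agnostically $k$-list learnable exactly when $\mathrm{fat}_{\gamma,k}(\mathcal H)<\infty$ for every $\gamma\in(0,1)$.*

**Theorem 2** (Realizable List Regression, see Theorems 5 and 6). *A class $\mathcal H\subseteq[0,1]^{\mathcal X}$ is realizably $k$-list learnable exactly when $\mathrm{oig}_{\gamma,k}(\mathcal H)<\infty$ for every $\gamma\in(0,1)$.*

The proofs are quantitative. Theorems 3 and 4 strengthen the corresponding bounds in [PS25], and Theorem 5 matches theirs. Theorem 6 gives their realizable lower bound $\Omega(\mathrm{oig}_{\gamma,k}/(k\sqrt\varepsilon))$ at scale $\gamma=\Theta(k\sqrt\varepsilon)$, where they write $\Theta(\sqrt\varepsilon)$. These agree for each fixed $k$. We do not prove the version with constants independent of $k$. Their argument for that version contains a slip, which we explain in Remark 1.

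For the agnostic upper bound, we round the class to a grid and count the configurations that it shatters on the sample. We then reveal a few labels of the target, so that revealing one more would barely reduce the count. At this point a random shattered configuration is already a good predictor. It usually remains shattered when the true label is imposed, and it rarely remains shattered under each of $k+1$ well-separated labels. A vote among a few configurations therefore fits the whole sample, which gives a compression scheme. For the lower bound, a learner that sees $m$ rounded labels has few possible outputs, and each output fits only an exponentially small fraction of the shattering functions.

These arguments build on earlier ideas. The configurations are essentially the strongly shattered pairs of [ABCH97], whose list version appears in the lower bound of [PS25]. The number of shattered sets serves as a potential in the disambiguation theorem of [AHHM21]. Inferring a label from the sets that a restricted version space still shatters is due to Hanneke [Han12], and related rules appear in [GHMS23, Che26]. Counting a learner's outputs goes back to [BI91], and rounding labels for a lower bound to [BLW96]. Our main addition is Lemma 6, which turns the count directly into a randomized list predictor that is accurate at every sample point.

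In the realizable case we keep the outline of [AHK+23, PS25], including the minimax argument of [MY16], and shorten its steps. Compactness is applied to lists instead of orientations. A single voting lemma replaces both their quantile aggregation and their inequality on unions and intersections.

## 2 Preliminaries and Notation

Throughout, $\mathcal H\subseteq[0,1]^{\mathcal X}$ is nonempty. A *list* is an element $\mu\in[0,1]^k$, and shorter lists are padded arbitrarily. Its loss on a label $y$ is $\ell(\mu,y)=\min_j|\mu_j-y|$. Once a scale $\gamma\in(0,1)$ is fixed, we say that $\mu$ *hits* $y$ if $\ell(\mu,y)\le\gamma$, and *misses* $y$ otherwise.

A *list hypothesis* maps $\mathcal X$ to lists. We write $\mathrm{err}_{\mathcal D}$ for its expected loss under a distribution $\mathcal D$ on $\mathcal X\times[0,1]$, and $\mathrm{err}_S$ for its average loss on a sample $S$. Each $h\in\mathcal H$ is viewed as predicting lists of length one. As in [PS25], we take measurability for granted. The constants in our $O(\cdot)$ bounds are absolute.

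We use Hoeffding's inequality and two Chernoff bounds for a binomial variable $Z$:
$$\Pr[Z\ge 2a]\le e^{-a/3}\ \text{ if }\mathbb EZ\le a,\qquad \Pr[Z\le a/2]\le e^{-a/8}\ \text{ if }\mathbb EZ=a.$$
Section 4 also uses Tychonoff's theorem and the minimax theorem for finite zero-sum games.

### 2.1 PAC Learnability

**Definition 1** (List regression). A possibly randomized algorithm is an *agnostic $(\varepsilon,\delta)$-learner with $m\ge1$ examples* if, for every $\mathcal D$, its output $\mu$ on $S\sim\mathcal D^m$ satisfies
$$\mathrm{err}_{\mathcal D}(\mu)\le\inf_{h\in\mathcal H}\mathrm{err}_{\mathcal D}(h)+\varepsilon$$
with probability at least $1-\delta$. When this inequality holds, we say that the learner *succeeds*. A *realizable* learner need only handle distributions with $y=h(x)$ for some $h\in\mathcal H$. The class is agnostically (or realizably) *$k$-list learnable* if a single algorithm is such a learner for all $\varepsilon,\delta\in(0,1)$ and all $m\ge m(\varepsilon,\delta)$.

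### 2.2 Sample Compression

We use the standard compression bound [LW86] in the following form. Appendix A contains a proof.

**Lemma 1** (Generalization by compression). *Fix a set of $W$ descriptions before drawing $S\sim\mathcal D^n$. Suppose that each description names at most $s$ indices in $[n]$, and builds a list hypothesis using only the examples at those indices. Let $L_{\mathcal D}$ and $L_S$ be the true and empirical risks for a loss with values in $[0,1]$, and put $\eta=(s+\ln(W/\delta))/n$. Then each of the inequalities*
$$\text{(a) } L_{\mathcal D}\le L_S+2\sqrt\eta,\qquad\qquad\text{(b) } L_{\mathcal D}\le 2L_S+2\eta$$
*holds for all described hypotheses simultaneously with probability at least $1-\delta$.*

### 2.3 Voting with Lists

Call $Y\subseteq[0,1]$ *spread* if it contains $k+1$ numbers that are pairwise more than $2\gamma$ apart. No list hits all of these numbers. This is the only obstruction to hitting all of $Y$.

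**Lemma 2** (Covering). *If $Y$ is not spread, then some list hits every element of $Y$.*

*Proof.* Suppose $Y$ is finite. Repeatedly take its smallest remaining element $a$, put $\min(a+\gamma,1)$ in the list, and delete the elements in $[a,a+2\gamma]$. The chosen elements are pairwise more than $2\gamma$ apart, so there are at most $k$ rounds. The infinite case follows because $[0,1]^k$ is compact and hitting a given label is a closed condition. ∎

Fix such a list and call it $\mathrm{cover}(Y)$. For spread $Y$, let $\mathrm{cover}(Y)$ be an arbitrary fixed list. For a random list $\mu$, define
$$\mathrm{vote}(\mu)=\mathrm{cover}\left\{y\in[0,1]:\ \Pr[\mu\text{ misses }y]<\tfrac1{k+1}\right\}.$$
This list depends only on the law of $\mu$.

**Lemma 3** (Voting). *If $\Pr[\mu\text{ misses }y]<\frac1{k+1}$, then $\mathrm{vote}(\mu)$ hits $y$.*

*Proof.* By a union bound, any $k+1$ such labels are all hit by some outcome of $\mu$. Hence the set of such labels is not spread. ∎

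The *vote of list hypotheses* $\mu_1,\dots,\mu_N$ maps $x$ to $\mathrm{vote}(\mu_j(x))$, where $j$ is uniform in $[N]$. For samples of size $n$ we always take
$$N=\lceil6(k+1)\ln(2n)\rceil.$$

**Lemma 4** (Sampling). *Let $(x_1,y_1),\dots,(x_n,y_n)$ be examples. Suppose that a random list hypothesis $\mu$ satisfies $\Pr[\mu(x_i)\text{ misses }y_i]\le\frac1{2(k+1)}$ for every $i$. Then the vote of some $N$ outcomes of $\mu$ hits $y_i$ at $x_i$ for every $i$.*

*Proof.* Take $N$ independent draws. For each $i$, the probability that at least $N/(k+1)$ of them miss is at most $e^{-N/(6(k+1))}\le\frac1{2n}$. So with positive probability this happens for no $i$, and Lemma 3 applies. ∎

## 3 Agnostic List Regression

The relevant dimension asks for $k+1$ separated intervals at each point, with every combination of intervals attained by the class.

**Definition 2** ($(\gamma,k)$-fat-shattering dimension [PS25]). Suppose that each of the points $x_1,\dots,x_d$ is given thresholds $c_{i,1},\dots,c_{i,k}\in[0,1]$ with $c_{i,j+1}\ge c_{i,j}+2\gamma$. Put
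$$A_{i,0}=[0,c_{i,1}-\gamma],\qquad A_{i,j}=[c_{i,j}+\gamma,\ c_{i,j+1}-\gamma]\ \ (0<j<k),\qquad A_{i,k}=[c_{i,k}+\gamma,1].$$
The points are *$(\gamma,k)$-fat-shattered* if the thresholds can be chosen so that, for each $b\in\{0,\dots,k\}^d$, some $h_b\in\mathcal H$ has $h_b(x_i)\in A_{i,b_i}$ for all $i$. The supremum of such $d$ is $\mathrm{fat}_{\gamma,k}(\mathcal H)$.

### 3.1 Upper Bound for Agnostic List Regression

**Theorem 3** (Sufficiency of finite fat-shattering dimension). *Let $d=\mathrm{fat}_{\gamma,k}(\mathcal H)<\infty$. There is an algorithm such that, for every $\mathcal D$ and $\delta\in(0,1)$, its output $\hat\mu$ on $S\sim\mathcal D^n$ satisfies*
$$\mathrm{err}_{\mathcal D}(\hat\mu)\le\inf_{h\in\mathcal H}\mathrm{err}_{\mathcal D}(h)+2\gamma+O(\sqrt\Delta),\qquad\text{where }\ \Delta=\frac{k^2d\ln^2(2n/\gamma)+\ln(2/\delta)}{n},$$
*with probability at least $1-\delta$. If $\mathcal D$ is realizable, then $\mathrm{err}_{\mathcal D}(\hat\mu)\le4\gamma+O(\Delta)$ with the same probability.*

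The two corresponding bounds in [PS25] have $O(k)\gamma$ as the additive term and $k^8\,\mathrm{fat}_{\gamma/2,k}(\mathcal H)$ in place of $k^2d$. Both follow from Theorem 3, since $d\le\mathrm{fat}_{\gamma/2,k}(\mathcal H)$.

We define the predictors in Section 3.1.1, show that they fit the sample in Section 3.1.2, and count them in Section 3.1.3.

#### 3.1.1 Construction of List Hypotheses from Shattered Boxes

Let $G=\{0,\gamma,2\gamma,\dots\}\cap[0,1]$ and $B=|G|\le2/\gamma$. Let $\mathcal F\subseteq G^{\mathcal X}$ consist of the functions in $\mathcal H$ rounded down to $G$. Fix points $x_1,\dots,x_n$.

**Definition 3** (Boxes). A *box* $\pi$ consists of a set $J\subseteq[n]$ of indices and, for each $j\in J$, a spread set $Y_j\subseteq G$ of size $k+1$. A class $V\subseteq\mathcal F$ *shatters* $\pi$ if every element of $\prod_{j\in J}Y_j$ equals $(g(x_j))_{j\in J}$ for some $g\in V$. We write $\mathrm{Sh}(V)$ for the set of boxes shattered by $V$.

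Every nonempty class shatters the box with $J=\emptyset$. A class whose members all agree at $x_i$ shatters no box that uses the index $i$. The number of boxes with at most $d$ indices is at most
$$M=(1+nB^{k+1})^d.$$

**Lemma 5** (Shattered boxes are small). *Every box shattered by $\mathcal F$ has at most $d$ indices. In particular, $|\mathrm{Sh}(\mathcal F)|\le M$.*

*Proof.* Write $Y_j=\{a_0<\dots<a_k\}$. These are grid points more than $2\gamma$ apart, and hence at least $3\gamma$ apart. Give $x_j$ the thresholds $c_{j,t}=a_t-\gamma$ for $t\in[k]$. A label that rounds down to $a_t$ lies in $[a_t,a_t+\gamma)$, and therefore in $A_{j,t}$. So $\mathcal H$ fat-shatters $(x_j)_{j\in J}$ at scale $\gamma$. ∎

Write $V[x\mapsto y]=\{g\in V:g(x)=y\}$. A class $V$ and a box $\pi$ predict at $x$ by covering the labels under which $\pi$ stays shattered:
$$\mu_{V,\pi}(x)=\mathrm{cover}\{y\in G:\ V[x\mapsto y]\text{ shatters }\pi\}.$$

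#### 3.1.2 Bounding the Training Error

**Lemma 6** (A random box predicts every label). *Let $f\in\mathcal F$, and for $I\subseteq[n]$ put $V_I=\{g\in\mathcal F:g(x_i)=f(x_i)\text{ for all }i\in I\}$. There is a set $I$ with $|I|\le4(k+1)\ln M$ such that, for $V=V_I$ and $\pi$ uniform in $\mathrm{Sh}(V)$,*
$$\Pr_\pi\big[\mu_{V,\pi}(x_i)\text{ misses }f(x_i)\big]\le\frac1{2(k+1)}\qquad\text{for every }i\in[n].$$

*Proof.* Let $\theta=\frac1{4(k+1)}$, and choose $I$ to minimize $e^{\theta|I|}\,|\mathrm{Sh}(V_I)|$. Since $f\in V_I$, the second factor is at least $1$. Comparing with the empty set gives $e^{\theta|I|}\le M$, which is the stated bound on $|I|$.

Fix $i$. Call a box *lost* if it is shattered by $V$ but not by $V[x_i\mapsto f(x_i)]=V_{I\cup\{i\}}$. By minimality, $|\mathrm{Sh}(V_{I\cup\{i\}})|\ge e^{-\theta}|\mathrm{Sh}(V)|$. Hence at most $\theta|\mathrm{Sh}(V)|$ boxes are lost.

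Suppose that $\pi\in\mathrm{Sh}(V)$ and that $\mu_{V,\pi}(x_i)$ misses $f(x_i)$. Let $Y=\{y\in G:V[x_i\mapsto y]\text{ shatters }\pi\}$. By Lemma 2, one of the following holds.

1. *$f(x_i)\notin Y$.* Then $\pi$ is lost.
2. *$Y$ is spread.* Then $\pi$ does not use the index $i$, since it is shattered by a class whose members agree at $x_i$. Extend $\pi$ by the index $i$ and a spread subset of $Y$ of size $k+1$. By the definition of $Y$, the extended box is shattered by $V$. It uses the index $i$, so it is lost. Distinct boxes $\pi$ have distinct extensions.

Each case therefore accounts for at most $\theta|\mathrm{Sh}(V)|$ boxes $\pi$, and the probability of a miss is at most $2\theta$. ∎

#### 3.1.3 Bounding the Generalization Error

*Proof of Theorem 3.* A description consists of a set of at most $r=\lfloor4(k+1)\ln M\rfloor$ pairs $(i,y)\in[n]\times G$, together with boxes $\pi_1,\dots,\pi_N$ having at most $d$ indices each. It describes the vote of $\mu_{V,\pi_1},\dots,\mu_{V,\pi_N}$, where $V$ is the set of $g\in\mathcal F$ with $g(x_i)=y$ for all its pairs. The algorithm outputs a described hypothesis $\hat\mu$ with the least empirical error.

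Let $h\in\mathcal H$, and let $f$ be its rounding. By Lemmas 4, 5 and 6, some described hypothesis hits $f(x_i)$ at every $x_i$. Its loss against each $h(x_i)$ is then at most $2\gamma$. By the triangle inequality,
$$\mathrm{err}_S(\hat\mu)\le\mathrm{err}_S(h)+2\gamma\qquad\text{for all }h\in\mathcal H.\tag{1}$$

The set of descriptions does not depend on $S$, and it has size $W\le(1+nB)^rM^N$. Each described hypothesis depends on $S$ only through the at most $s=r+Nd$ points that its description names. Since $\ln M=O(kd\ln(2n/\gamma))$, we have
$$s+\ln W=O\big(k^2d\ln^2(2n/\gamma)\big).$$

Now fix $h\in\mathcal H$ whose true error is within $1/\sqrt n$ of the infimum. By Hoeffding's inequality, $\mathrm{err}_S(h)\le\mathrm{err}_{\mathcal D}(h)+\sqrt{\ln(2/\delta)/(2n)}$ with probability at least $1-\delta/2$. Together with (1) and Lemma 1(a), applied with $\delta/2$, this gives the first bound. In the realizable case, (1) gives $\mathrm{err}_S(\hat\mu)\le2\gamma$, and Lemma 1(b) gives the second bound. ∎

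### 3.2 Lower Bound for Agnostic List Regression

**Theorem 4** (Necessity of finite fat-shattering dimension). *Let $\varepsilon\le\frac{\gamma}{4(k+1)}$ and $\delta\le\frac12$. If $\mathcal H$ has an agnostic $(\varepsilon,\delta)$-learner with $m$ examples, then*
$$m\ge\frac{\mathrm{fat}_{\gamma,k}(\mathcal H)}{8(k+1)\ln(17(k+1)/\gamma)}.$$

The bound in [PS25] is $\widetilde\Omega(\mathrm{fat}_{\gamma,k}(\mathcal H)/k^k)$ for $\varepsilon,\delta\le\frac\gamma{8(k+1)}$, where the hidden factors are polylogarithmic in $k$, $1/\gamma$ and the dimension.

*Proof.* Let $x_1,\dots,x_d$ be fat-shattered, with intervals $A_{i,j}$ and functions $h_b$. Say that a list hypothesis $\mu$ *fits* $b$ if
$$\frac1d\sum_{i=1}^d\ell(\mu(x_i),h_b(x_i))\le\frac\gamma{2(k+1)}.$$

We first show that a fixed $\mu$ fits few vectors $b$. The $k+1$ intervals at $x_i$ are pairwise at least $2\gamma$ apart. So one of them, say $A_{i,a_i}$, is at distance at least $\gamma$ from every entry of $\mu(x_i)$. If $\mu$ fits $b$, then $b_i=a_i$ for at most $\frac d{2(k+1)}$ indices $i$. For uniform $b$, the number of such indices is binomial with mean $\frac d{k+1}$. Thus $\mu$ fits at most a fraction $e^{-d/(8(k+1))}$ of all $b$.

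Next, let $\alpha=\frac\gamma{8(k+1)}$. Let $\mathcal D_b$ draw $i$ uniformly from $[d]$ and label $x_i$ with $h_b(x_i)$ rounded down to a multiple of $\alpha$. Then $\mathrm{err}_{\mathcal D_b}(h_b)\le\alpha$. When the learner succeeds on $\mathcal D_b$, its average loss against $h_b$ is at most $2\alpha+\varepsilon$, so its output fits $b$.

The joint law of the $m$ sampled indices and the learner's coins does not depend on $b$. By averaging, we can fix them so that the learner succeeds for at least half of all $b$. Its output is now determined by $m$ labels, each taking at most $1+1/\alpha$ values. Therefore
$$\tfrac12\le(1+1/\alpha)^m\,e^{-d/(8(k+1))}.$$
Since $m\ge1$ and $2(1+1/\alpha)\le17(k+1)/\gamma$, we get $d\le8(k+1)\,m\ln(17(k+1)/\gamma)$. ∎

*Proof of Theorem 1.* Necessity is Theorem 4. For sufficiency, apply Theorem 3 with a scale $\gamma_n$ that tends to $0$ so slowly that $\mathrm{fat}_{\gamma_n,k}(\mathcal H)\ln^2(2n/\gamma_n)/n\to0$. ∎

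## 4 Realizable List Regression

A realizable learner sees exact labels, which can carry much more information than rounded ones. The relevant dimension measures how well one label can be predicted from the exact values of the others. We write $v_{-t}$ for a vector $v$ with coordinate $t$ removed, and $\mathcal H|_z=\{(h(z_1),\dots,h(z_n)):h\in\mathcal H\}$ for $z\in\mathcal X^n$.

**Definition 4** ($(\gamma,k)$-OIG dimension [PS25]). The *one-inclusion graph* of $V\subseteq[0,1]^n$ has vertex set $V$. Its edge through $v$ in direction $t$ is $e_{t,v}=\{w\in V:w_{-t}=v_{-t}\}$. An *orientation* selects at most $k$ vertices from each edge. The *$\gamma$-outdegree* of $v$ is the number of directions $t$ for which no vertex $w$ selected from $e_{t,v}$ has $|w_t-v_t|\le\gamma$.

Call $n$ *hard at scale $\gamma$* if there are $z\in\mathcal X^n$ and a finite $V\subseteq\mathcal H|_z$ such that every orientation has a vertex of $\gamma$-outdegree at least $\frac n{2(k+1)}$. Then $\mathrm{oig}_{\gamma,k}(\mathcal H)$ is the supremum of the hard $n$, or $0$ if there are none.

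### 4.1 Upper Bound for Realizable List Regression

**Theorem 5** (Sufficiency of finite OIG dimension). *Let $d=\mathrm{oig}_{\gamma,k}(\mathcal H)<\infty$. There is an algorithm such that, for every realizable $\mathcal D$ and $\delta\in(0,1)$, its output $\hat\mu$ on $S\sim\mathcal D^n$ satisfies*
$$\mathrm{err}_{\mathcal D}(\hat\mu)\le\gamma+O\!\left(\frac{kd\ln^2(2n)+\ln(1/\delta)}n\right)$$
*with probability at least $1-\delta$.*

Put $q=d+1$. A *rule* $P$ assigns a list $P(t,u)$ to each $t\in[q]$ and $u\in[0,1]^{d}$. We first pass from finite sets of vertices to the whole class.

**Lemma 7** (Leave-one-out rule). *For every $z\in\mathcal X^q$ there is a rule $P_z$ such that, for every $v\in\mathcal H|_z$, the list $P_z(t,v_{-t})$ misses $v_t$ for fewer than $\frac q{2(k+1)}$ values of $t$.*

*Proof.* The space of rules is a product of copies of $[0,1]^k$, so it is compact. For a single $v$, the requirement is a finite union of finite intersections of the closed conditions $\ell(P(t,v_{-t}),v_t)\le\gamma$, so it is closed. Any finite set $V$ of vectors can be satisfied at once: since $q$ is not hard, we can orient the graph of $V$ with small outdegrees and list the $t$-th coordinates of the vertices selected from $e_{t,v}$. By compactness, one rule satisfies all $v$. ∎

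*Proof of Theorem 5.* Let $S=((x_i,y_i))_{i\in[n]}$ be labeled by a member of $\mathcal H$. A *template* $T$ consists of a position $t\in[q]$ and indices $i_j\in[n]$ for $j\in[q]\setminus\{t\}$. It defines the hypothesis
$$\mu_T(x)=P_z\big(t,(y_{i_j})_{j\ne t}\big),\qquad\text{where }z_t=x\text{ and }z_j=x_{i_j}\text{ for }j\ne t.$$

Let $Q$ be any distribution on $[n]$. Independently draw $i_1,\dots,i_q$ from $Q$ and $t$ uniformly from $[q]$, and form $T$ by omitting $i_t$. By Lemma 7, $\mu_T(x_{i_t})$ misses $y_{i_t}$ with probability at most $\frac1{2(k+1)}$. The index $i_t$ has law $Q$ and is independent of $T$. Hence some fixed template misses with probability at most $\frac1{2(k+1)}$ under $Q$.

By the minimax theorem, there is a distribution over templates that misses each example with probability at most $\frac1{2(k+1)}$. By Lemma 4, the vote of some $N$ templates hits every example. The algorithm outputs such a vote $\hat\mu$.

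There are $qn^d\le(2n)^d$ templates. Apply Lemma 1(b) to $N$-tuples of templates, with $s=Nd$, $W\le(2n)^{Nd}$, and the indicator of a miss as the loss. It bounds the probability that $\hat\mu$ misses a fresh example by the $O(\cdot)$ term in the theorem. A hit costs at most $\gamma$ and a miss costs at most $1$, which completes the proof. ∎

### 4.2 Lower Bound for Realizable List Regression

**Theorem 6** (Necessity of finite OIG dimension). *Let $\gamma<\frac12$, $\varepsilon\le\frac\gamma{16(k+1)^2}$ and $\delta\le\frac1{8(k+1)}$. If $\mathcal H$ has a realizable $(\varepsilon,\delta)$-learner with $m$ examples and $\mathrm{oig}_{2\gamma,k}(\mathcal H)\ge2$, then*
$$m\ge\frac{\gamma\cdot\mathrm{oig}_{2\gamma,k}(\mathcal H)}{32(k+1)^2\,\varepsilon}.$$

Dimension $1$ must be excluded, since the class of constant functions is learned exactly from one example. The proof in [PS25] likewise assumes that the dimension is large enough.

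*Proof.* Put $p=16(k+1)^2\varepsilon/\gamma\le1$. It suffices to show that no $n\ge\max(2,2pm)$ is hard at scale $2\gamma$. Fix such an $n$, a sequence $z\in\mathcal X^n$, and a finite $V\subseteq\mathcal H|_z$.

For $v\in V$, consider the following experiment. Draw $u$ uniformly from $[n]$. Let $Q_u$ put mass $1-p$ on $u$ and divide the remaining mass equally over $[n]$. Draw $m$ indices $i$ independently from $Q_u$, and run the learner on the examples $(z_i,v_i)$ to obtain $\mu_v$. Given $u$, these examples come from a realizable distribution, so the learner succeeds with probability at least $1-\delta$.

Let $U_t$ be the event that $t$ is not among the $m$ indices. Then
$$\Pr[U_t]\ge\left(1-\frac1n\right)\left(1-\frac{pm}n\right)\ge\frac14.$$
Conditioned on $U_t$, the law of the list $\mu_v(z_t)$ is the same for all vertices of the edge $e_{t,v}$. Take the vote of this conditional law. For each entry of the vote, select a vertex of the edge whose $t$-th coordinate is nearest to that entry. This defines an orientation. If the vote hits $v_t$, then some selected vertex $w$ has $|w_t-v_t|\le2\gamma$.

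Fix $v$, and let $o$ be its $2\gamma$-outdegree. If direction $t$ counts towards $o$, then the vote misses $v_t$. By Lemma 3, $\Pr[\mu_v(z_t)\text{ misses }v_t\mid U_t]\ge\frac1{k+1}$, and so
$$\Pr[\mu_v(z_t)\text{ misses }v_t\text{ and the learner succeeds}]\ge\frac1{4(k+1)}-\delta\ge\frac1{8(k+1)}.$$
On the other hand, each missed coordinate contributes more than $\gamma p/n$ to the error. A successful run therefore misses fewer than $\frac{\varepsilon n}{\gamma p}=\frac n{16(k+1)^2}$ coordinates. Summing over $t$ gives $\frac o{8(k+1)}<\frac n{16(k+1)^2}$, that is, $o<\frac n{2(k+1)}$. ∎

*Proof of Theorem 2.* Necessity is Theorem 6. For sufficiency, apply Theorem 5 with a scale $\gamma_n$ that tends to $0$ so slowly that $\mathrm{oig}_{\gamma_n,k}(\mathcal H)\ln^2(2n)/n\to0$. ∎

**Remark 1** (Comparison with [PS25]). Let $\varepsilon\le\frac1{256(k+1)^2}$ and $\delta<\sqrt\varepsilon$. Taking $\gamma=(k+1)\sqrt\varepsilon$ in Theorem 6 gives
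$$m\ge\frac{\mathrm{oig}_{2\gamma,k}(\mathcal H)}{32(k+1)\sqrt\varepsilon}.$$
This is the inequality of [PS25, Section 4.2], in the same range of parameters, but our scale carries a factor $k+1$. For $\varepsilon\le\frac1{256(k+1)^4}$ we may instead take $\gamma=\sqrt\varepsilon$, which moves that factor to the denominator.

The argument in [PS25, Appendix C.4] also incurs this factor. It shows that a direction does not count towards the outdegree when a certain conditional miss probability is below $\frac1{k+1}$. It then infers that this probability exceeds $\frac k{k+1}$ in every direction that does count. Only the lower bound $\frac1{k+1}$ follows, and using it loses a factor of $k$. The characterization is unaffected.

Theorem 6 also permits $\gamma=16(k+1)^2\varepsilon$, a scale that is linear in $\varepsilon$.

## 5 Conclusion

Both directions of the agnostic characterization follow from counting: shattered boxes for the upper bound, and outputs of the learner for the lower bound. The resulting learner is empirical risk minimization over a finite list class built from the unlabeled sample. The realizable characterization uses the same voting lemma, together with compactness and the minimax theorem.

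The exact dependence on $k$ remains unknown in both settings. In Theorem 6, one factor of $k$ is spent on turning a random list into a deterministic one, which suggests the following question.

**Open Problem 1.** Does Theorem 6 remain true, up to absolute constants, with $k+1$ in place of $(k+1)^2$?

## Appendix A: Proof of Lemma 1

We may assume $\eta<1$, and hence $s<n$, since otherwise both inequalities are trivial. Fix $\lambda\in(0,1]$ and a description, and condition on the examples that it names. Its hypothesis is now fixed. The losses on the remaining examples, of which there are at least $n-s$, are independent with mean $L_{\mathcal D}$.

For $u\in[0,1]$ we have $e^{-\lambda u}\le1-(\lambda-\lambda^2/2)u$. Since all losses are nonnegative, it follows that
$$\mathbb E\,e^{-\lambda nL_S}\le\exp\big(-(n-s)(\lambda-\lambda^2/2)L_{\mathcal D}\big).$$
By Markov's inequality, except with probability at most $\delta/W$,
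$$(n-s)(\lambda-\lambda^2/2)L_{\mathcal D}\le\lambda nL_S+\ln(W/\delta).$$
Dividing by $\lambda n$ and using $L_{\mathcal D}\le1$ gives
$$(1-\lambda/2)L_{\mathcal D}\le L_S+\eta/\lambda.$$
A union bound makes this hold for all $W$ descriptions with probability at least $1-\delta$. Taking $\lambda=\sqrt\eta$ gives (a), and taking $\lambda=1$ gives (b). ∎
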